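\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\title{The Optimal Undercoverage--Regret Trade-off in\\ Online Conformal Prediction with Semi-Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal predictor returns a set of labels that should contain the truth with a prescribed probability $\alpha$. Under semi-bandit feedback, the true label is revealed only when the set contains it. For i.i.d.\ data and a single score threshold, it is known that one can learn from such feedback with regret $\tilde{\mathcal O}(\sqrt T)$ and never undercover. We determine what replaces this guarantee when coverage is \emph{conditional on the input and the past}, and the correct threshold is given by one of $N$ arbitrary rules. If $M$ of the $T$ steps may undercover in expectation, and $\log(T/M)\ll\log N\ll M\ll T$, then the minimax regret is
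\[
\Bigl(\frac23+o(1)\Bigr)\,T\sqrt{\frac{2\alpha(1-\alpha)\log N}{M}}.
\]
The upper bound holds against an adaptive adversary, with no density assumptions. The lower bound holds for i.i.d.\ data with every label revealed. Hence semi-bandit feedback costs nothing, even in the leading constant. If only the coverage indicator is revealed, the optimal constant rises from $2/3$ to $1$. For i.i.d.\ data and any class of pseudo-dimension $d$, we obtain regret $\tilde{\mathcal O}(T\sqrt{d/M})$. This rate is tight for linear rules, and attaining it in polynomial time would yield an efficient learner for DNF formulas.
\end{abstract}

\section{Introduction}

A prediction is easier to act on when it comes with an account of its uncertainty. Conformal prediction \citep{vovk2005} supplies one by turning the scores of a blackbox model into a set $C(x)$ of plausible labels, with the guarantee
\[
\P[y^*\in C(x)]\ge\alpha .
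\]
The probability here averages over the input $x$, so the guarantee describes a population of users.

\citet{ge2025} study how to calibrate such sets online from semi-bandit feedback. Their example is document retrieval, where a user can point to the right document only if it is among those returned. They track two quantities. The \emph{regret} accumulates the distance between the coverage rate and $\alpha$. The \emph{undercoverage count} is the number of steps on which the set is too small. For i.i.d.\ data and one threshold shared by all inputs, their algorithm has regret $\tilde{\mathcal O}(\sqrt T)$ and, with high probability, an undercoverage count of zero. They point out that it is unclear what form such a probably approximately correct (PAC) guarantee could take for adversarial data.

A shared threshold can serve easy queries well and hard queries badly, and it becomes stale when the queries change. We therefore measure coverage conditionally on the current input, on the past, and on the set actually shown. Some structure is then unavoidable \citep{vovk2012,barber2021}, so we suppose that the correct threshold is given by an unknown rule in a class $\cH$. We leave the rest of the score distribution arbitrary. In this setting, never undercovering forces linear regret, even for linear rules in three dimensions. The question becomes how many users must be undercovered for the sets to approach the correct ones.

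\textbf{Contributions.}
We find the minimax trade-off between the two quantities, including its leading constant (Theorem~\ref{thm:frontier}). The constant is the same for semi-bandit and full feedback, and the same for adversarial and i.i.d.\ data. A learner that sees only whether it covered must undercover $9/4$ times as often to reach the same regret. Our algorithm also has a PAC guarantee against an adversary. At an average regret of order $\epsilon$, with high probability only $\mathcal O(\epsilon^{-2}\log|\cH|)$ users are ever undercovered, however long it runs (Theorem~\ref{thm:main}). For i.i.d.\ data, we show that both quantities can be made sublinear exactly when $\cH$ has finite pseudo-dimension, and we determine the trade-off for linear rules up to logarithmic factors (Theorem~\ref{thm:classes}). Finally, we show that controlling the count for linear rules is at least as hard as learning DNF formulas (Theorem~\ref{thm:hard}).

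\textbf{Related work.}
Most online conformal methods control the long-run frequency of coverage, either overall \citep{gibbs2021,liu2026} or within groups \citep{bastani2022,bharti2026}. \citet{yang2026} obtain a guarantee of this kind from adversarial semi-bandit feedback. Long-run frequencies allow overcoverage on some steps to cancel undercoverage on others, so they do not bound the count.

\citet{liang2026} remove this cancellation by summing absolute coverage errors conditional on the past. They find the optimal rates for independent, drifting data with full feedback. \citet{gui2026} study how the same regret trades off against long-run coverage. In the batch setting, conformalized quantile regression has conditional coverage tending to $\alpha$ under consistency assumptions \citep{sesia2020}. These guarantees are all compatible with falling slightly short of $\alpha$ for a constant fraction of users.

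Our requirement is closer to that of confidence bands which cover a function at most points \citep{cai2014,armstrong2022}. When a fast rate in squared error is available, Chebyshev's inequality already suggests the order $M^{-1/2}$ of our bounds. For quantiles, that argument needs score densities bounded above and below, and it does not give the optimal constant. Trade-offs between two kinds of mistakes were studied for binary labels by \citet{helmbold2000}.

Several of our tools are borrowed. Choosing a prediction so that a pool of bettors cannot profit is the method of defensive forecasting \citep{vovk2005defensive}. Reweighting candidates according to the side of the prediction on which they fall goes back to \citet{horstein1963}, and was used for contextual search by \citet{paesleme2022}. Our treatment of infinite classes uses a leave-one-out argument in the style of \citet{haussler1994}. Our hardness proof adapts the reduction from DNF learning to reliable learning of \citet{kalai2012}.

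\section{Problem Formulation}

Fix a coverage rate $\alpha\in(0,1)$ and a scoring function $f:\mathcal X\times\mathcal Y\to\mathbb R$, and write $\sigma^2=\alpha(1-\alpha)$. On step $t\in[T]$, the environment chooses an input $x_t$ and a distribution for its label $y_t^*$. Both may depend on all earlier steps. The learner sees $x_t$, chooses a possibly random threshold $\tau_t\in[-\infty,\infty]$, and shows
\[
C_t=\{y\in\mathcal Y\mid f(x_t,y)\ge\tau_t\}.
\]
The label is then drawn from the chosen distribution. Let $s_t=f(x_t,y_t^*)$, and let $c_t(\tau)$ be the probability under that distribution that $s_t\ge\tau$. Thus $c_t(\tau)$ is the conditional coverage of $\tau$, and it is nonincreasing in $\tau$. We call the environment \emph{stochastic} if the inputs are i.i.d.\ and the label distribution is a fixed function of the input.

Under \emph{semi-bandit feedback}, the learner observes $s_t$ if $s_t\ge\tau_t$, and otherwise learns only that $s_t<\tau_t$. We compare this with \emph{full feedback}, which always reveals $s_t$, and with \emph{binary feedback}, which reveals only $\one(s_t\ge\tau_t)$.

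The undercoverage count and the regret are
\[
M_T=\sum_{t=1}^T\P[c_t(\tau_t)<\alpha],
\qquad
R_T=\sum_{t=1}^T\E\,|c_t(\tau_t)-\alpha|.
\]
For any $K$-Lipschitz loss of the coverage rate, as in \citet{ge2025}, the regret is at most $KR_T$. Note that $M_T$ allows no slack below $\alpha$. It is also evaluated at the realized threshold, so a set that is too small cannot be excused by a small chance of showing all labels.

We use two assumptions. The first says that scores have no atoms.

\begin{assumption}\label{as:cont}
Each $c_t$ is continuous.
\end{assumption}

The second concerns a known class $\cH$ of \emph{rules} $h:\mathcal X\to\mathbb R$.

\begin{assumption}\label{as:real}
There is a fixed $h^*\in\cH$ such that $c_t(h^*(x_t))=\alpha$ for all $t$.
\end{assumption}

This assumption constrains one quantile of each score distribution. We call an environment \emph{admissible} if it satisfies both assumptions. Our first theorem also applies to other environments, through the regret $R_T(h)=\sum_t\E|c_t(h(x_t))-\alpha|$ of a rule $h$.

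The pseudo-dimension of $\cH$ is the VC dimension of the sets $\{(x,s)\mid s\ge h(x)\}$, $h\in\cH$. It is unchanged if the inequality is made strict. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ may depend on $\alpha$. For infinite classes, we make the customary measurability assumptions.

\section{Algorithm}

A natural approach is to aim for coverage $\alpha+\epsilon$. On each step where the correct rule asks for a larger set than ours, it gains about $\epsilon^2/(2\sigma^2)$ units of log-likelihood against our forecast. Among $N$ rules, it prevails after gaining $\log N$ units. This suggests a count of $2\sigma^2\epsilon^{-2}\log N$ and a regret of $\epsilon T$.

However, a fixed margin is wasteful. A rule that asks for margin $e<\epsilon$ can gain $e^2/(2\sigma^2)$ units, so we can afford to fall short of it with probability $(e/\epsilon)^2$. A random margin with this distribution function gives the same count, and its mean is only $2\epsilon/3$.

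Two difficulties remain. First, we do not know which threshold produces a given margin, so we use ranks in place of margins. Each rule has a weight $w_h>0$, and the total weight $W$ is less than one. Given a small parameter $\theta$, set $\rho=\theta^2W(1-W)$. List the rules in increasing order of $h(x_t)$, breaking ties arbitrarily. Give them consecutive intervals of the form $[l,r)$ and of lengths $w_h/\rho$, starting at $1$ and moving left. These intervals cover $[0,1)$ because $W>\rho$. Let $J_h$ be the part of the interval of $h$ that lies in $[0,1)$. For $u\in[0,1)$, put $u'=\min\{u,1-\theta\}$ and
\begin{equation}\label{eq:tau}
\tau(u)=h(x_t),\qquad\text{where }u'\in J_h .
\end{equation}
Then $\tau(\cdot)$ is nonincreasing, and $\tau(u)\ge h(x_t)$ for all $u\in J_h$. We play $\tau(U)$, where $U$ has density $2u$.

Second, each rule needs evidence about its own threshold, even when we show a smaller set. Let $b(u)=\one(s_t\ge\tau(u))$. Semi-bandit feedback always reveals $b(0)$, and it reveals $b(u)$ whenever $U\ge u'$. We can therefore compute the unbiased estimate
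\begin{equation}\label{eq:bhat}
\hat b(u)=b(0)+\frac{\one(U\ge u')}{1-(u')^2}\,\bigl(b(u)-b(0)\bigr).
\end{equation}
Only the difference $b(u)-b(0)$ is importance weighted, which is why the extra variance will be of lower order. The weight at rank $u$ earns the return
\begin{equation}\label{eq:z}
z(u)=\lambda u\bigl(\alpha-\hat b(u)\bigr)+\lambda\theta\bigl(\alpha-b(0)\bigr)+\lambda^2\sigma^2(u+\theta)^2 .
\end{equation}
The first term is a bet against coverage at $\tau(u)$. The second is a small bet against coverage at $\tau(0)$, and it pays for the extra variance. The third is a premium, which creates the margin $\epsilon\approx\lambda\sigma^2$. All returns are paid from the reserve $1-W$. Algorithm~\ref{alg:main} collects these steps.

\begin{algorithm}[tb]
\caption{Randomized-Margin Prediction Sets}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $N$ rules $\cH$, coverage rate $\alpha$, parameters $\theta,\lambda$
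\STATE $w_h\leftarrow1/(2N)$ for all $h\in\cH$
\FOR{$t=1,2,\dots$}
\STATE Observe $x_t$, and compute the intervals $J_h$ and the function $\tau(\cdot)$ in \eqref{eq:tau}
\STATE Draw $U$ with density $2u$ on $[0,1)$, and play $\tau_t=\tau(U)$
\STATE Compute $z(\cdot)$ from the feedback using \eqref{eq:bhat} and \eqref{eq:z}
\STATE $w_h\leftarrow w_h+\rho\int_{J_h}z(u)\,du$ for all $h\in\cH$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our first theorem bounds how often the algorithm shows a smaller set than a given rule, together with its regret.

\begin{theorem}\label{thm:main}
Let $0<\theta\le1/10$, $0<\lambda\le\theta^2/4$, and $\beta=(\frac12-\theta)\sigma^2\lambda^2$. For every environment, every $T$, and every $h\in\cH$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{t=1}^T\P[\tau_t>h(x_t)]\le\frac Q\beta,
\qquad
R_T\le\Bigl(\frac23\sigma^2+5\theta\Bigr)\lambda T+\frac{2Q}{\theta^2\lambda},
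\]
where $Q=\log(2N)+3\lambda R_T(h)$. Under Assumption~\ref{as:real}, we have $M_T\le\log(2N)/\beta$. Also, under that assumption, with probability at least $1-\delta$ the number of undercovering steps over an infinite horizon is at most
\[
\frac{1+\theta}{\beta}\Bigl(\log(2N)+\frac2\theta\log\frac2\delta\Bigr).
\]
\end{theorem}

Since $t$ can be part of the input, this theorem covers distribution shift. For example, suppose the scores lie in $[0,1]$ and have densities at most $B$, and the correct thresholds form an unknown fixed sequence with at most $S$ changes. Take as rules all such sequences on a grid of spacing $1/\lceil BT\rceil$. Rounding down gives a rule $h$ that never undercovers and has $R_T(h)\le1$. For any $M\le T$, we obtain $M_T\le M$ with regret $\mathcal O(T\sqrt{(S+1)\log(BT)/M})$.

Our main result is that Algorithm~\ref{alg:main} is asymptotically minimax optimal.

\begin{theorem}\label{thm:frontier}
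Let $T,M,N\to\infty$ with $M=o(T)$, $\log N=o(M)$, and $\log(T/M)=o(\log N)$. Put
\[
\mathcal R=T\sqrt{2\sigma^2\log N/M}.
\]
\begin{enumerate}
\item[(i)] For every class of $N$ rules, Algorithm~\ref{alg:main} can be tuned so that $M_T\le M$ and $R_T\le(\frac23+o(1))\mathcal R$ in all admissible environments.
\item[(ii)] There is a class of $N$ rules with the following property. Any full-feedback algorithm that has $M_T\le M$ in all admissible stochastic environments has $R_T\ge(\frac23-o(1))\mathcal R$ in one of them.
\item[(iii)] For binary feedback, both statements hold with $1$ in place of $\frac23$, where (i) uses a variant of Algorithm~\ref{alg:main}.
\end{enumerate}
\end{theorem}

Next, we turn to infinite classes. Let $R^*(\cH,T,M)$ be the minimax regret over admissible stochastic environments, among semi-bandit algorithms that have $M_T\le M$ in all of them.

\begin{theorem}\label{thm:classes}
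Let $1\le M\le T/8$.
\begin{enumerate}
\item[(i)] If $\cH$ has pseudo-dimension $d\ge1$, then $R^*(\cH,T,M)=\mathcal O\bigl(T\sqrt{d\log^3T/M}\bigr)$.
\item[(ii)] If $\cH$ is the class of linear functions on $\mathbb R^d$ with $d\ge3$, then $R^*(\cH,T,M)=\Omega\bigl(T\min\{1,\sqrt{d/M}\}\bigr)$.
\item[(iii)] If $\cH$ has infinite pseudo-dimension, then every algorithm has worst-case regret $\Omega(T)$.
\end{enumerate}
Parts (ii) and (iii) also hold under full feedback.
\end{theorem}

Linear functions on $\mathbb R^d$ have pseudo-dimension $d$. So for $3\le d\le T$, the best possible value of $\max\{M_T,R_T\}$ for linear rules is $\tilde\Theta(d^{1/3}T^{2/3})$. The algorithm behind part (i) enumerates exponentially many rules, and our last theorem gives evidence that no polynomial-time algorithm can replace it.

\begin{theorem}\label{thm:hard}
Consider linear rules on $\{0,1\}^d$ with coefficients in $[-d,d]$, and admissible stochastic environments with score densities at most $1$. Suppose that, for some fixed $\gamma\in(0,1)$, a full-feedback algorithm runs in time $\mathrm{poly}(d,T)$ and guarantees $M_T+R_T\le\mathrm{poly}(d)\,T^{1-\gamma}$. Then DNF formulas are PAC learnable in polynomial time.
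\end{theorem}

\citet{daniely2016} show that DNF formulas are not efficiently learnable under a hardness assumption for refuting random $K$-SAT. The difficulty in Theorem~\ref{thm:hard} comes from the count. Indeed, in these environments the excess pinball loss is at least $(c_t(\tau_t)-\alpha)^2/2$, so online gradient descent already achieves $R_T\le\mathrm{poly}(d)\,T^{3/4}$.

\section{Proof of Theorem~\ref{thm:main}}

Fix a rule $h$. Let $\E_t$ denote expectation over $U$ and $s_t$, given the past and the environment's choices on step $t$. Write $w_{h,t}$ and $W_t$ for the weights at the start of step $t$, and define
\[
\Delta_t=|c_t(h(x_t))-\alpha|,\qquad
g_t=\bigl(\alpha-c_t(\tau(0))\bigr)_+,\qquad
P_t=\E_t\one(\tau_t>h(x_t)).
\]
We measure growth with the function $\psi(z)=(1-(1+z)^{-\theta})/\theta$. It is concave, satisfies $\psi(0)=0$ and $\psi'(0)=1$, and is at most $\log(1+z)$.

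We begin by estimating the return at a single rank.

\begin{lemma}\label{lem:return}
For all $u$, we have $|z(u)|\le\theta/4$ and $\E_tz(u)^2\le2\lambda^2/\theta$. For $u\in J_h$,
\[
\E_t\psi(z(u))\ge\beta(u+\theta)^2+\frac{\lambda\theta}2g_t-2\lambda\Delta_t .
\]
\end{lemma}

\begin{proof}
Let $a=u+\theta\le1.1$, $p=\lambda^2\sigma^2a^2$, and $D=\hat b(u)-b(0)$. Then
\[
z(u)=\lambda Y+p,\qquad\text{where }Y=a(\alpha-b(0))-uD .
\]
Since $1-(u')^2\ge\theta$, we have $0\le D\le1/\theta$. Also, $D=0$ when $b(0)=1$. Hence $-1/\theta\le Y\le1.1$, which gives $|z(u)|\le\theta/4$. It also follows that the cross term in $Y^2$ is nonpositive. Using $D^2\le D/\theta$ and $2\lambda Y+p\le3\lambda$, we get
\begin{equation}\label{eq:second}
\E_tz(u)^2\le\lambda^2a^2\,\E_t(\alpha-b(0))^2+\frac{\lambda^2}\theta\E_tD+3\lambda p .
\end{equation}
As $\E_tD=c_t(\tau(u))-c_t(\tau(0))\le1$ and $a^2\le0.2/\theta$, the right side is at most $2\lambda^2/\theta$.

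Now let $u\in J_h$. Then $\tau(0)\ge\tau(u)\ge h(x_t)$, so
\[
\alpha-g_t\le c_t(\tau(0))\le c_t(\tau(u))\le\alpha+\Delta_t .
\]
Therefore $\E_tD\le g_t+\Delta_t$, and
\begin{align*}
\E_tY&=u\bigl(\alpha-c_t(\tau(u))\bigr)+\theta\bigl(\alpha-c_t(\tau(0))\bigr)\ge\theta g_t-1.1\Delta_t,\\
\E_t(\alpha-b(0))^2&=\sigma^2+(1-2\alpha)\bigl(c_t(\tau(0))-\alpha\bigr)\le\sigma^2+g_t+\Delta_t .
\end{align*}
By \eqref{eq:second} and $\lambda\le\theta^2/4$,
\[
\E_tz(u)^2\le(1+3\lambda)p+0.3\,\lambda\theta\,(g_t+\Delta_t).
\]
For $z\ge-\theta/4$, we have $-\psi''(z)\le(1+\theta)(1-\theta/4)^{-2.1}\le1+1.7\theta$. So $\psi(z)\ge z-\frac12(1+1.7\theta)z^2$ in this range. Since $(1+1.7\theta)(1+3\lambda)\le1+2\theta$, we conclude that
\[
\E_t\psi(z(u))\ge\Bigl(\frac12-\theta\Bigr)p+\lambda\theta g_t-1.1\lambda\Delta_t-\frac{\lambda\theta}2(g_t+\Delta_t),
\]
which implies the stated bound.
\end{proof}

Let $Z_t=\int_0^1z(u)\,du$. The update gives
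\begin{equation}\label{eq:total}
W_{t+1}=W_t\bigl(1+\theta^2(1-W_t)Z_t\bigr),\qquad
1-W_{t+1}=(1-W_t)\bigl(1-\theta^2W_tZ_t\bigr).
\end{equation}
Because $|z|\le\theta/4$ and $\rho|J_h|\le w_{h,t}$, all weights remain positive and $W_t$ remains below one.

The second lemma says that a good rule gains weight in proportion to the probability that we fall short of it.

\begin{lemma}\label{lem:rule}
For every $t$,
\[
\E_t\,\psi\Bigl(\frac{w_{h,t+1}}{w_{h,t}}-1\Bigr)\ge\beta P_t+\frac{\lambda\theta}2g_t-3\lambda\Delta_t .
\]
\end{lemma}

\begin{proof}
The measure $(\rho/w_{h,t})\,du$ on $J_h$ has mass at most one. By Jensen's inequality and $\psi(0)=0$, the left side is at least
\begin{equation}\label{eq:jensen}
\frac\rho{w_{h,t}}\int_{J_h}\E_t\psi(z(u))\,du .
\end{equation}

First, suppose the mass equals one, and write $J_h=[l,r)$. If $l\le1-\theta$, then $U\ge l$ implies $\tau_t\le h(x_t)$, so $P_t\le l^2$. If $l>1-\theta$, then $l+\theta>1$. In either case $(u+\theta)^2\ge P_t$ on $J_h$, and Lemma~\ref{lem:return} gives the result.

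Otherwise, the interval of $h$ extends to the left of $0$. Then $h(x_t)\ge\tau(0)\ge\tau_t$, so $P_t=0$ and $g_t\le\Delta_t$. The right side of the lemma is thus at most $-2\lambda\Delta_t$. By Lemma~\ref{lem:return}, \eqref{eq:jensen} is at least $-2\lambda\Delta_t$.
\end{proof}

The third lemma charges the regret to the log-odds $\ell_t=\log(W_t/(1-W_t))$.

\begin{lemma}\label{lem:reserve}
For every $t$,
\[
\E_t|c_t(\tau_t)-\alpha|\le\Bigl(\frac23\sigma^2+5\theta\Bigr)\lambda+(2+2\theta)g_t-\frac2{\theta^2\lambda}\E_t[\ell_{t+1}-\ell_t].
\]
\end{lemma}

\begin{proof}
For $|y|\le1/2$, we have $y-y^2\le\log(1+y)\le y$. Hence \eqref{eq:total} gives $\ell_{t+1}-\ell_t\le\theta^2Z_t+\theta^4Z_t^2$. By Lemma~\ref{lem:return} and Jensen's inequality, $\E_tZ_t^2\le2\lambda^2/\theta$. Since $U$ has density $2u$,
\[
\E_tZ_t\le\frac\lambda2\bigl(\alpha-\E_tc_t(\tau_t)\bigr)+\lambda\theta g_t+\lambda^2\sigma^2\Bigl(\frac13+\theta+\theta^2\Bigr).
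\]
Combining these bounds with $\sigma^2\le1/4$ yields
\[
\E_tc_t(\tau_t)-\alpha\le\Bigl(\frac23\sigma^2+5\theta\Bigr)\lambda+2\theta g_t-\frac2{\theta^2\lambda}\E_t[\ell_{t+1}-\ell_t].
\]
Finally, $c_t(\tau_t)\ge\alpha-g_t$, so $|c_t(\tau_t)-\alpha|\le c_t(\tau_t)-\alpha+2g_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Lemma~\ref{lem:rule} over $t$, using $\psi(z)\le\log(1+z)$ and $w_{h,1}=1/(2N)$. This gives
\begin{equation}\label{eq:budget}
\beta\sum_{t=1}^T\E P_t+\frac{\lambda\theta}2\sum_{t=1}^T\E g_t+\E\log\frac1{w_{h,T+1}}\le Q .
\end{equation}
All three terms are nonnegative, which proves the first bound. For the second, sum Lemma~\ref{lem:reserve}, and note that $\ell_1=0$ and $\ell_{T+1}\ge\log w_{h,T+1}$. As $2+2\theta\le1/\theta$,
\[
R_T\le\Bigl(\frac23\sigma^2+5\theta\Bigr)\lambda T+\frac2{\theta^2\lambda}\Bigl(\frac{\lambda\theta}2\sum_{t=1}^T\E g_t+\E\log\frac1{w_{h,T+1}}\Bigr).
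\]
The last bracket is at most $Q$ by \eqref{eq:budget}.

Under Assumption~\ref{as:real}, take $h=h^*$. Then $\Delta_t=0$, and step $t$ can undercover only if $I_t=\one(\tau_t>h^*(x_t))$ equals one. This bounds $M_T$. Moreover, the processes
\[
(2Nw_{h^*,t+1})^{-\theta}\exp\Bigl(\theta\beta\sum_{j\le t}P_j\Bigr)
\qquad\text{and}\qquad
\exp\Bigl(\theta\sum_{j\le t}I_j-(e^\theta-1)\sum_{j\le t}P_j\Bigr)
\]
are nonnegative supermartingales starting at one. For the first this follows from Lemma~\ref{lem:rule}, and for the second from $\E_tI_t=P_t$. By Ville's inequality, with probability at least $1-\delta$ neither ever exceeds $2/\delta$. On that event, since $w_{h^*,t}<1$ and $e^\theta-1\le\theta(1+\theta)$,
\[
\beta\sum_jP_j\le\log(2N)+\frac1\theta\log\frac2\delta,
\qquad
\sum_jI_j\le(1+\theta)\sum_jP_j+\frac1\theta\log\frac2\delta .
\]
As $\beta\le1$, these imply the last statement.
\end{proof}

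\section{Proof of Theorem~\ref{thm:frontier}}

In all lower bounds, we take $\mathcal Y=\mathbb R$ and $f(x,y)=y$, and we change signs. We write $r_t=-s_t$ and $e_t=-\tau_t$, so that the label is covered when $r_t\le e_t$. Rules are negated in the same way.

We treat full and binary feedback together. Let $\kappa=1$ for full feedback and $\kappa=3/2$ for binary feedback. Fix $\gamma\in(0,1)$ and set
\[
q=\frac{3M}T,\qquad
\epsilon=\kappa\sqrt{\frac{2(1-\gamma)\sigma^2\log N}M},\qquad
\iota=\frac\epsilon T,\qquad
\bar m=\frac{(1-\gamma)\log N}T .
\]
Both $q$ and $\epsilon$ tend to zero. An input $x$ has $N$ independent coordinates. Each is uniform on $(0,\epsilon]$ with probability $q$, and is zero otherwise. Rule $i$ returns the coordinate $x^{(i)}$. In environment $i$, the conditional distribution function of $r$ is piecewise linear with the following knots:
\begin{align*}
\text{full feedback:}\quad&(-\alpha,0),\ (x^{(i)},\alpha),\ (1-\alpha,1);\\
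\text{binary feedback:}\quad&(-\alpha,0),\ (-\iota,\alpha-\iota),\ (x^{(i)},\alpha),\ (x^{(i)}+\iota,\alpha+x^{(i)}+\iota),\ (1-\alpha,1).
\end{align*}
Rule $i$ is correct in this environment, and a choice $e$ undercovers exactly when $e<x^{(i)}$. If $x^{(i)}=0$, then $r$ is uniform on $[-\alpha,1-\alpha]$. As a reference, we use the environment in which $r$ always has this uniform law.

Draw the index $I$ of the environment uniformly from $[N]$. Let $\Lambda_{t,i}$ be the likelihood ratio of environment $i$ to the reference, for the learner's history before step $t$. The posterior of $I$ is $\pi_{t,i}=\Lambda_{t,i}/\sum_j\Lambda_{t,j}$. Given this history, $(x_t,e_t)$ is independent of $I$. Call $i$ \emph{light} at step $t$ if $\pi_{t,i}\le N^{-\gamma/2}$. All $o(\cdot)$ terms below are uniform over steps, histories, and algorithms.

The first lemma shows that the learner cannot tailor its threshold to many light rules at once.

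\begin{lemma}\label{lem:uniform}
Condition on the history before step $t$, and let $A$ be any set of light indices. Then
\[
\E\sup_{e\ge0}\Bigl|\sum_{i\in A}\pi_{t,i}\one(x_t^{(i)}>e)-\pi_t(A)\,q\,(1-e/\epsilon)_+\Bigr|\le4\sqrt{qN^{-\gamma/2}}=o(q).
\]
\end{lemma}

\begin{proof}
By symmetrization, the left side is at most $2\E\sup_{e\ge0}|\sum_{i\in A}\xi_i\pi_{t,i}\one(x_t^{(i)}>e)|$, where the $\xi_i$ are independent random signs. Given $x_t$, these sums are partial sums of independent centered terms, ordered by $x_t^{(i)}$. Doob's $L^2$ inequality therefore gives the bound $4(q\sum_{i\in A}\pi_{t,i}^2)^{1/2}\le4\sqrt{qN^{-\gamma/2}}$. This is $o(q)$ because $\log(1/q)=o(\log N)$.
\end{proof}

The next lemma shows that the correct rule is not identified within the horizon. This is where the two kinds of feedback differ.

\begin{lemma}\label{lem:light}
With probability $1-o(1)$, the index $I$ is light at every step $t\le T$.
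\end{lemma}

\begin{proof}
Let $m_{t,i}$ be the mean of $\log(\Lambda_{t+1,i}/\Lambda_{t,i})$, given $I=i$ and the history before step $t$. We first show that
\begin{equation}\label{eq:info}
\sum_{i\text{ light}}\pi_{t,i}\,(m_{t,i}-\bar m)_+=o(\bar m).
\end{equation}
We use the expansion $\mathrm{kl}(a\|b)=(1+o(1))(a-b)^2/(2\sigma^2)$ of the Bernoulli divergence, valid as $a,b\to\alpha$.

Under full feedback,
\[
m_{t,i}=\E\,\mathrm{kl}(\alpha\|\alpha+x^{(i)})=(1+o(1))\frac{q\epsilon^2}{6\sigma^2}=(1+o(1))\bar m,
\]
which gives \eqref{eq:info}.

Under binary feedback, let $e'=(e_t-\iota)_+$. The coverage of $e_t$ in environment $i$ differs from its coverage in the reference by at most $(e'+2\iota)\one(x_t^{(i)}>e')$. When they differ, both are $\alpha+\mathcal O(\epsilon)$. The maximum of $e^2(1-e/\epsilon)$ over $e\ge0$ is $4\epsilon^2/27$. So for any set $A$ of light indices, Lemma~\ref{lem:uniform} gives
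\begin{align*}
\sum_{i\in A}\pi_{t,i}m_{t,i}
&\le\frac{1+o(1)}{2\sigma^2}\,\E\Bigl[(e'+2\iota)^2\sum_{i\in A}\pi_{t,i}\one(x_t^{(i)}>e')\Bigr]\\
&\le(\pi_t(A)+o(1))\,\frac4{27}\cdot\frac{q\epsilon^2}{2\sigma^2}=(\pi_t(A)+o(1))\,\bar m .
\end{align*}
Taking $A$ to be the light indices with $m_{t,i}>\bar m$ proves \eqref{eq:info}.

Let $t^\dagger$ be the first step at which $I$ is not light, or $T$ if there is none. Decompose $\log\Lambda_{t^\dagger,I}$ into $\sum_{t<t^\dagger}m_{t,I}$ and a stopped martingale. By \eqref{eq:info}, the first part is at most $T\bar m$ plus a nonnegative variable of mean $o(\log N)$. Each increment of $\log\Lambda_{t,I}$ is $\mathcal O(\epsilon)$ and vanishes unless $x_t^{(I)}>0$. So the martingale has second moment $\mathcal O(Tq\epsilon^2)=\mathcal O(\log N)$. It follows that $\Lambda_{t^\dagger,I}\le N^{1-3\gamma/4}$ with probability $1-o(1)$.

Under the mixture over $I$, the process $N/\sum_j\Lambda_{t,j}$ is a nonnegative martingale starting at one. By Ville's inequality, with probability $1-o(1)$ we have $\sum_j\Lambda_{t,j}\ge N^{1-\gamma/4}$ for all $t$. On both events, $\pi_{t^\dagger,I}\le N^{-\gamma/2}$. By the definition of $t^\dagger$, this means that $I$ is light at every step.
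\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
We start with the lower bounds. Charge the learner
\[
|c_t(\tau_t)-\alpha|+\frac\epsilon q\,\one(c_t(\tau_t)<\alpha)
\]
on step $t$. If $e_t<0$, the charge is at least $\epsilon/q\ge\epsilon$. Otherwise, let $e=\min\{e_t,\epsilon\}$. Let $A$ be the set of all light indices, and let $V$ be the supremum in Lemma~\ref{lem:uniform}. The posterior mean of the charge is at least
\begin{align*}
\sum_{i\in A}\pi_{t,i}\Bigl(e\,\one(x_t^{(i)}=0)+\frac\epsilon q\one(x_t^{(i)}>e)\Bigr)
&\ge\pi_t(A)\bigl(e(1-q)+\epsilon-e\bigr)-\frac{2\epsilon}qV\\
&\ge\epsilon\Bigl((1-q)\pi_t(A)-\frac{2V}q\Bigr).
\end{align*}
We have $\E V=o(q)$ by Lemma~\ref{lem:uniform}, and $\E\pi_t(A)=1-o(1)$ by Lemma~\ref{lem:light}. Thus $R_T+(\epsilon/q)M_T\ge(1-o(1))\epsilon T$ on average over $I$. If $M_T\le M$ in every environment, then $(\epsilon/q)M_T\le\epsilon T/3$. So in some environment,
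\[
R_T\ge\Bigl(\frac23-o(1)\Bigr)\epsilon T=\Bigl(\frac23\kappa\sqrt{1-\gamma}-o(1)\Bigr)\mathcal R .
\]
Since $\gamma$ is arbitrary, this proves (ii) and the lower bound in (iii).

For (i), fix $\theta$ and choose $\lambda$ so that $\beta=\log(2N)/M$. Then $\lambda\to0$, so Theorem~\ref{thm:main} eventually applies and gives $M_T\le M$. Furthermore,
\[
\sigma^2\lambda T=\frac{(1+o(1))\mathcal R}{\sqrt{1-2\theta}},
\qquad
\frac{2\log(2N)}{\theta^2\lambda}\le\frac{\sigma^2\lambda M}{\theta^2}=o(\mathcal R).
\]
Letting $\theta\to0$ sufficiently slowly proves (i).

For binary feedback, modify Algorithm~\ref{alg:main} to play $\tau_t=\tau(0)$ and to use $z(u)=\lambda(\alpha-b(0))+\lambda^2\sigma^2$ for all $u$. The proof of Lemma~\ref{lem:return} applies with $a=1$ and $D=0$, and gives $\beta$ in place of $\beta(u+\theta)^2$. Hence Lemma~\ref{lem:rule} and \eqref{eq:budget} continue to hold. Now $\E_tZ_t=\lambda(\alpha-c_t(\tau_t))+\lambda^2\sigma^2$, so the proof of Lemma~\ref{lem:reserve} gives
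\[
|c_t(\tau_t)-\alpha|\le(\sigma^2+2\theta)\lambda+2g_t-\frac1{\theta^2\lambda}\E_t[\ell_{t+1}-\ell_t].
\]
Summing and using \eqref{eq:budget}, we get $R_T\le(\sigma^2+2\theta)\lambda T+Q/(\theta^2\lambda)$. The same tuning yields $M_T\le M$ and $R_T\le(1+o(1))\mathcal R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:classes}}

We reduce to a finite class. An ordinary net is not enough, because a rule close to $h^*$ may undercover slightly on every input. The following lemma constructs a one-sided approximation.

\begin{lemma}\label{lem:net}
Let $\cH$ have pseudo-dimension $d$, and let the environment be admissible and stochastic. Let $n,k\ge1$ and $\eta=(d\log_2(2n+1)+2)/n$. From $(2k+1)n$ fully observed examples, one can construct at most $(n+1)^{d(k+1)}$ randomized rules with values in $[-\infty,\infty]$. One of them, $\hat h$, satisfies
\[
\P[\hat h(x)>h^*(x)]\le2^{-k}+(k+2)\eta,
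\qquad
\E|c(\hat h(x))-\alpha|\le k\eta .
\]
Here $x$ is a new input with coverage function $c$, and the probability includes the examples.
\end{lemma}

\begin{proof}
We use the double-sample bound \citep{blumer1989}. Take a class of binary functions of VC dimension at most $d$, a target in the class, and two independent samples of size $n$. The probability that some function agrees with the target on the first sample and disagrees with it on at least $j$ points of the second is at most $(2n+1)^d2^{-j}$. Summing over $j$, the expected largest fraction of such disagreements is at most $\eta$.

Attach $k$ independent random seeds to every input, so that randomized rules become functions of the input. We construct $\hat h$ using $k+1$ \emph{hints} about $h^*$. By Sauer's lemma, each hint has at most $(n+1)^d$ possible values given the earlier ones. The finite class consists of the outputs for all possible sequences of hints.

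The first hint is the pattern $\one(s_i\ge h^*(x_i))$ on the first $n$ examples. Let $\cH_0$ be the set of rules with this pattern, and let $A_0\equiv1$. For $j=1,\dots,k$, we define a rule $h_j$ and an indicator function $A_j$.

Take new inputs $z_1,\dots,z_{n-1}$. To evaluate $h_j$ at $x$, put $z_n=x$. Let $K$ be the closure of $\{(h(z_1),\dots,h(z_n))\mid h\in\cH_0\}$ in $[-\infty,\infty]^n$. We claim that some probability measure $\nu$ on $K$ satisfies
\begin{equation}\label{eq:game}
\sum_iA_{j-1}(z_i)\,\nu\{v\mid v_i>u_i\}\le\frac12\sum_iA_{j-1}(z_i)\qquad\text{for all }u\in K .
\end{equation}
On any finite subset of $K$, the game with payoff $\sum_iA_{j-1}(z_i)(\one(v_i>u_i)-\one(v_i<u_i))$ is antisymmetric, so it has value zero. An optimal strategy satisfies \eqref{eq:game} for all $u$ in that subset. Each constraint in \eqref{eq:game} is weakly closed in $\nu$, since the sets $\{v_i>u_i\}$ are open. The claim follows by compactness.

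Using the $j$th seed of $x$, randomly permute the $n$ points, select such a $\nu$, draw $v\sim\nu$, and undo the permutation. Set $h_j(x)=v_n$. The pairs $(A_{j-1}(z_i),\one(v_i>h^*(z_i)))$ are exchangeable, and $h^*\in\cH_0$. Hence \eqref{eq:game} gives
\begin{equation}\label{eq:halve}
\P[A_{j-1}(x)=1,\ h_j(x)>h^*(x)]\le\tfrac12\P[A_{j-1}(x)=1].
\end{equation}

Let $s_1,\dots,s_n$ now denote the scores belonging to $z_1,\dots,z_n$. By exchangeability, $\E|c(h_j(x))-\alpha|$ is the expected fraction of indices with $\one(s_i\ge v_i)\ne\one(s_i\ge h^*(z_i))$. These scores were not used to choose $v$, so Assumption~\ref{as:cont} gives $s_i\ne v_i$ almost surely. As $v\in K$, some rule in $\cH_0$ has the same pattern as $v$. The double-sample bound then yields $\E|c(h_j(x))-\alpha|\le\eta$.

The next hint is the pattern $\one(h_j>h^*)$ on $n$ further inputs. Choose any $h_j'\in\cH$ such that $\one(h_j>h_j')$ has this pattern, and set $A_j=A_{j-1}\one(h_j>h_j')$. With $h_j$ fixed, the functions $\one(h_j>h)$, $h\in\cH$, have VC dimension at most $d$. So $\one(h_j>h_j')$ and $\one(h_j>h^*)$ differ at a new input with probability at most $\eta$.

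By \eqref{eq:halve}, we have $\P[A_j=1]\le\frac12\P[A_{j-1}=1]+\eta$, and therefore $\P[A_k=1]\le2^{-k}+2\eta$. Let $\hat h=\min_jh_j$. If $\hat h(x)>h^*(x)$, then either $A_k(x)=1$ or one of the $k$ pairs of indicators differs at $x$. This proves the first bound. The second holds because $\hat h(x)$ equals one of the $h_j(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
For (i), let $\theta=1/10$ and $\lambda=C\sqrt{d\log^3T/M}$, where $C$ is a large constant. If $\lambda>1/400$, it suffices to play $-\infty$ on every step. Otherwise, let $k=\lceil\log_2T\rceil$ and $n=\lceil\lambda T/k\rceil$. Play $-\infty$ for the first $(2k+1)n$ steps. These steps reveal every score, never undercover, and contribute $\mathcal O(\lambda T)$ regret. Then run Algorithm~\ref{alg:main} on the rules from Lemma~\ref{lem:net}. Its analysis is unaffected by infinite thresholds.

Apply Theorem~\ref{thm:main} to $\hat h$, conditionally on the initial steps. Since $Tk\eta=\mathcal O(d\log^3T/\lambda)$, we have $\E Q=\mathcal O(d\log^3T)$. A later step can undercover only if $\tau_t>\hat h(x_t)$ or $\hat h(x_t)>h^*(x_t)$. Hence
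\[
M_T=\mathcal O\Bigl(\frac{d\log^3T}{\lambda^2}\Bigr),\qquad
R_T=\mathcal O\Bigl(\lambda T+\frac{d\log^3T}\lambda\Bigr).
\]
For $C$ large enough, $M_T\le M$. As $M\le T$, the regret is $\mathcal O(\lambda T)$.

For (ii), we again use the variables $r=-s$ and $e=-\tau$. Let $m=\lfloor d/3\rfloor$, $k=\lfloor T/(8M)\rfloor$, and $\epsilon=c_0\min\{1,\sqrt{mk/T}\}$ for a small constant $c_0$. Inputs are uniform on the points $x_{a,j}$, for $a\in[m]$ and $j\in[k]$. Here $x_{a,j}$ equals $(1,j,j^2)$ in the $a$th block of three coordinates and is zero elsewhere. Independently for each $a$, let $L_a=0$ with probability $1/2$, and otherwise let $L_a$ be uniform on $[k]$.

At $x_{a,j}$, the law of $r$ is a mixture of uniform distributions on $[-k^2-1,-k^2]$, $[0,1]$, and $[1,2]$. The masses are
\[
(\alpha-\epsilon,\ \epsilon,\ 1-\alpha)\quad\text{if }j=L_a,
\qquad
(\alpha,\ \epsilon,\ 1-\alpha-\epsilon)\quad\text{otherwise}.
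\]
The rule that equals $0$ on blocks with $L_a=0$, and $1-(j-L_a)^2$ on the others, is linear and correct.

Let $F_{a,j}\in[0,1]$ be the average over $t$ of the probability, given the past examples, that the learner would choose $e_t\ge1$ on input $x_{a,j}$. Let $\bar F$ be the average over $(a,j)$ of $\E[F_{a,j}\mid L_a=0]$. The laws of the $T$ examples under $L_a=0$ and $L_a=j$ have divergence $\mathcal O(\epsilon^2T/(mk))$. For small $c_0$, Pinsker's inequality shows that the corresponding means of $F_{a,j}$ differ by at most $1/4$. Choosing $e_t<1$ undercovers when $j=L_a$, and choosing $e_t\ge1$ costs at least $\epsilon$ when $L_a=0$. On average over the environment,
\[
M_T\ge\frac T{2k}\Bigl(\frac34-\bar F\Bigr),\qquad R_T\ge\frac12\epsilon T\bar F .
\]
Since $M\le T/(8k)$, the constraint on the count forces $\bar F\ge1/2$. Thus $R_T\ge\epsilon T/4$, which proves (ii).

For (iii), take $2T$ shattered pairs $(x_i,r_i)$, and one rule for each sign pattern. After perturbing the $r_i$, all distances $|h(x_i)-r_i|$ for these finitely many rules lie in some interval $[\iota,B]$ with $\iota>0$. Choose the pattern uniformly, and draw inputs uniformly from the $x_i$.

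Where the chosen rule exceeds $r_i$, give $r$ mass $\alpha$ on $[r_i,r_i+\iota]$ and mass $1-\alpha$ on $[r_i+B,r_i+B+1]$. Elsewhere, give it mass $\alpha$ on $[r_i-B-1,r_i-B]$ and mass $1-\alpha$ on $[r_i-\iota,r_i]$. Each mass is spread uniformly, and the chosen rule is correct. Any $e\le r_i$ has coverage $0$ in the first case, and any $e\ge r_i$ has coverage $1$ in the second. Each input is new with probability at least $1/2$, and then the two cases are equally likely. Hence $R_T\ge T\min\{\alpha,1-\alpha\}/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Let $\varphi$ be a DNF formula with $m$ terms in $n$ variables. Append a constant coordinate, so that $d=n+1$. Let $h_j(x)$ be one minus the number of literals of term $j$ that $x$ violates. This is a linear rule with coefficients in $[-d,d]$. It equals $1$ when the term is satisfied, and lies in $[-n,0]$ otherwise.

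Given a labeled example $(x,\varphi(x))$, generate $r=-s$ as follows. With probability $\alpha$, draw $r$ uniformly from $[-n-1,-n]$. Otherwise, draw it uniformly from $[\varphi(x),\varphi(x)+1]$. \emph{Every} $h_j$ is correct in this environment. Run the given algorithm on these data, and predict $\varphi(x_t)$ by $\one(e_t\ge1)$. Let $B=\mathrm{poly}(d)\,T^{1-\gamma}$ be its guarantee.

A false positive has coverage $1$, so the expected number of false positives is at most $B/(1-\alpha)$.

For false negatives, fix a term $j$. Perturb the environment on the inputs that satisfy this term, by moving mass $\alpha/T^2$ from $[-n-1,-n]$ to the uniform distribution on $[0,1]$. The rule $h_j$ remains correct, and on these inputs every $e_t<1$ now undercovers. So in the perturbed environment, the expected number of steps with $h_j(x_t)=1$ and $e_t<1$ is at most $B$. The two laws of the $T$ examples are within $1/T$ in total variation. In the original environment, the expected number of such steps is therefore at most $B+1$.

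Summing over the terms, the expected number of mistakes is at most $m(B+1)+B/(1-\alpha)$. The predictor used on a uniformly random step thus has expected error at most $\mathrm{poly}(n,m)\,T^{-\gamma}$. By Markov's inequality, a horizon polynomial in $n$, $m$, $1/\epsilon$, and $1/\delta$ gives error at most $\epsilon$ with probability at least $1-\delta$.
\end{proof}

\section{Conclusion}

We have determined how much regret an online conformal predictor must incur to give all but $M$ users the nominal conditional coverage. The average regret scales like the error of an estimator with $M$ samples, however large the horizon. Semi-bandit feedback attains the full-feedback optimum, while binary feedback loses a factor of $3/2$.

The sharp constant is asymptotic and is a worst case over classes. Special classes can be easier, as the constant thresholds of \citet{ge2025} show. We have not optimized the finite-sample constants or evaluated the algorithm empirically. It remains open to close the logarithmic gap in Theorem~\ref{thm:classes}, and to find the exact trade-off when $M$ is proportional to $T$ or to $\log N$.

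\section*{Impact Statement}

This work is theoretical. Its guarantees for individual users depend on how well the class of rules models the conditional quantile, and they do not identify which users are undercovered.

\end{document}
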